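# Small Clusters Do Not Give Fast Updates: Lower Bounds for Dynamic Minimum-Cut Clustering of Weighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we prove lower bounds for maintaining a clustering that exactly satisfies the expansion bi-criteria of Flake, Tarjan and Tsioutsiouliklis, while polynomially bounded edge weights go up and down. Saha and Mitra proposed to do this in $O(k^3)$ time per update, where $k$ is the largest cluster size, and asked for a bound sublinear in $k$. We show unconditionally that no worst-case bound depending on $k$ alone is possible, already for $k=3$.

If an algorithm keeps the adjacency matrix and $O(\log n)$ further bits per vertex, as theirs does, it needs $\Omega(nk/\log n)$ amortized time on $n$-vertex graphs. This bound is also unconditional, and holds for $600\le k\le n^{1-\delta}$ with any fixed $\delta>0$.

On graphs of maximum degree three whose cut-tree clusters have size at most $k$, update time $2^{O(k)}$ is possible. Under the Online Matrix-Vector conjecture, worst-case time $2^{o(k)}n^{1/2-\varepsilon}$ is not. Under the Orthogonal Vectors conjecture neither is $k^{O(1)}n^{1-\varepsilon}$, although reclustering from scratch takes only $n^{1+o(1)}$ time.

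## 1 Introduction

A good clustering of a graph has clusters that are hard to split and are weakly attached to one another. Flake, Tarjan and Tsioutsiouliklis [6] showed that a minimum-cut tree gives both properties with a single threshold $\alpha$. When one edge changes and all clusters are small, it is natural to expect that a little local work will restore the guarantee. We study how far this expectation can be met.

### 1.1 Previous Work on Dynamic Cut Clustering

Saha and Mitra [14] proposed reclustering only the one or two clusters touched by an update, with the rest of the graph contracted. They stated a worst-case update time of $O(k^3)$. This would be polylogarithmic in the setting they emphasize, namely sparse graphs with clusters of logarithmic size. They closed by asking for an update time sublinear in $k$, or independent of it.

Görke, Hartmann and Wagner [9] found that this procedure is flawed and gave correct ones. Their procedures reuse old cuts, but run maximum flows on graphs whose size is not bounded in terms of $k$. This does not settle whether another method could attain the bound of [14]. We know of no earlier published lower bound for the problem.

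### 1.2 Lower Bounds for Dynamic Graphs

Conditional lower bounds are known for dynamic maximum flow [5], for many other dynamic problems [2, 10, 13], and for some problems on constant-degree graphs [11]. They do not apply directly here. The bi-criteria do not ask for minimum cuts, and a hard instance must keep all its clusters small.

Aryanfard et al. [3] recently studied dynamic connectivity for algorithms that probe the graph and keep $r$ bits of memory. They showed that $\Theta(n)$ queries can need $\Omega(n^3/r)$ probes. Related trade-offs hold for matrix-vector products [4]. As in that line of work, we treat the memory as advice for a batch of operations. For unrestricted memory we use Ko's recent lower bound [12] for Pătraşcu's multiphase problem [13].

We also borrow four standard devices: Goldberg's cut network for dense subgraphs [8], binary trees for reducing degrees (as in [11]), random isolation of a witness [15], and undoing updates after a query (as in [2]).

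### 1.3 Contribution

Our lower bounds concern weighted graphs, the exact bi-criteria, and updates in both directions. They hold for randomized algorithms that may output *any* clustering satisfying the bi-criteria.

- With the adjacency matrix and $L\ge\log n$ further bits per vertex, the amortized cost is $\Omega(nk/L)$, provided $k\ge600$ and $kL^2\le n^{1-\delta}$ (Theorem 1). For $L=O(\log n)$ this is within a logarithmic factor of reading all the matrix rows of a cluster. It exceeds $k^3$ whenever $k=o(\sqrt{n/\log n})$.
- With unrestricted memory, the worst-case cost is $\Omega(\log^2 n/(\log\log n)^3)$, even if no valid clustering ever has a cluster of more than three vertices (Theorem 2).
- For maximum degree three, with $k$ bounding the cut-tree clusters, the best worst-case dependence on $k$ is $2^{\Theta(k)}$ under the Online Matrix-Vector conjecture. Under the Orthogonal Vectors conjecture, a bound polynomial in $k$ cannot improve polynomially on reclustering from scratch (Theorems 3 and 4).

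The main new tools are two graph constructions in which every valid clustering reveals a cut of prescribed value in a given network.

### 1.4 Organization

Section 2 recalls cut clustering and fixes the model. Section 3 gives the constructions, states the theorems, and analyzes the valid clusterings of the constructed graphs. Section 4 proves the time bounds. Section 5 concludes.

## 2 Cut Clustering and Its Dynamic Version

### 2.1 Preliminaries

Let $G=(V,E)$ be an undirected graph with $n$ vertices and nonnegative edge weights. Weight zero means that the edge is absent. We write $c(S_1,S_2)$ for the weight between two disjoint sets, and $c(S)=c(S,V-S)$. For a fixed $\alpha>0$ put
$$g(S)=c(S)+\alpha|S|,\qquad \operatorname{ex}(S)=c(S)-\alpha|V-S|=g(S)-\alpha n .$$
Logarithms are to base two.

### 2.2 Clustering Quality

**Definition 1 (Valid Clustering).** A partition of $V$ is *valid* if every cluster $S$ satisfies:

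- **(Q1)** $c(S_1,S_2)\ge\alpha\min\{|S_1|,|S_2|\}$ for every partition of $S$ into $S_1$ and $S_2$;
- **(Q2)** $\operatorname{ex}(S)\le0$.

Observe that if some set $S$ has $\operatorname{ex}(S)<0$ and $|V-S|\le|S|$, then the single cluster $V$ violates (Q1).

The Cut-Clustering algorithm of [6] joins a new sink to every vertex with weight $\alpha$, computes a minimum-cut tree, and deletes the sink. The remaining components form a valid clustering [6]. Each component $C$ has a *center*, the vertex adjacent to the sink in the tree. It minimizes $g$ among the sets containing its center.

**Definition 2 (Small Instances).** The pair $(G,\alpha)$ is *$k$-small* if, for every choice of the minimum-cut tree, Cut-Clustering produces only clusters of size at most $k$. It is *strongly $k$-small* if every valid clustering has only clusters of size at most $k$.

On a strongly $k$-small instance, it does not matter whose clusters are used to define $k$.

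### 2.3 Dynamic Algorithms

An algorithm is given $G$, $\alpha$ and $k$, and may preprocess them. An *update* raises or lowers the weight of one edge. The weights and $\alpha$ are integers bounded by a polynomial in $n$. The instance is promised to be $k$-small, or strongly $k$-small, at all times.

The algorithm maintains a clustering and answers two queries about it. LABEL$(v)$ returns an identifier of the cluster of $v$, and REPORT$(v)$ lists that cluster. On each fixed sequence that keeps the promise, the clustering must be valid throughout with probability at least $2/3$.

Let $t_u$ be the worst-case update time. Let $t_q\ge1$ be the worst-case time per LABEL query or per reported vertex. An algorithm that stores its clusters explicitly has $t_q=O(1)$. Machine words have $\Theta(\log n)$ bits.

## 3 Hard Instances with Small Clusters

### 3.1 Intuition

We give one vertex $s$ so much incident weight that it cannot stand alone. To satisfy (Q2) it must absorb a few vertices that lower its boundary, and we make these vertices hard to find.

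The difficulty is that an algorithm could avoid the search by placing $s$ in a huge cluster. We prevent this with padding vertices that are lightly tied to a sink. Condition (Q2) lets the padding leave the cluster of $s$ only if the sink leaves too. The padding also outnumbers the rest of the graph, so (Q1) forbids keeping everything together. Hence every valid clustering separates $s$ from the sink, and (Q2) then bounds the value of that cut.

### 3.2 Constructions

**Definition 3 (Priced Graph).** A *priced graph* is a fixed bipartite multigraph $M$ on a vertex set $W$, with integer prices $\sigma(v)\ge0$ and an integer target $\beta\ge0$. Let $d(v)$ be the degree of $v$, and let $e(T)$ be the number of edges inside $T\subseteq W$. The *profit* of $T$ is
$$p(T)=2e(T)-\sigma(T).$$
The set $T$ is *feasible* if $p(T)\ge\beta$.

In both constructions below, changing a price or the target is a single update.

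**1. The Star Construction.** Let $\lambda=\sum_{v\in W}(d(v)+1)$. Let $\alpha$ be an integer that exceeds $\lambda+\sigma(W)+\beta$ at all times. The vertex set is $\{s,z\}\cup W\cup P$, where $P$ is any set with $|P|>|W|$. Put $\eta=1/(8|P|)$.

| Edge | Weight |
|---|---|
| $uv$, for $u,v\in W$ | its multiplicity in $M$ |
| $sv$, for $v\in W$ | $\alpha+d(v)+1$ |
| $vz$, for $v\in W$ | $\sigma(v)+1$ |
| $sz$ | $\alpha-\lambda+\beta-1/2$ |
| $sx$, for $x\in P$ | $\alpha-\eta$ |
| $xz$, for $x\in P$ | $2\eta$ |

Multiplying $\alpha$ and all weights by $8|P|$ makes them integers.

**2. The Degree-Three Construction.** Let $\ell=2e(W)$ be the number of half-edges of $M$. Assume that $\ell\ge10$ and that $1\le d(v)\le\ell/4$ for all $v\in W$. Let $\kappa\ge1$ be an integer parameter, and set $\alpha=1$.

*The tree.* The root $s$ has two children, one for each side of $M$. Each child is the root of a balanced binary tree whose leaves are the vertices of that side. Each $v\in W$ then has a single child, which is the root of a balanced binary tree whose leaves are the half-edges at $v$.

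The whole tree has $\ell$ leaves and depth $D=\Theta(\log\ell)$. Let $\ell_x$ be the number of leaves in the subtree of a node $x$. That subtree has at most $3\ell_x$ nodes. Put
$$B=60\kappa D,\qquad \lambda=B\ell .$$
The edge from $x$ to its parent has weight $B\ell_x$. The two halves of each edge of $M$ are joined by a *link* of weight $B$.

*The hub.* Add a path $s,s_1,\dots,s_5$, called the *hub*, whose edges have weight $n=3\lambda+B/2$. Let $Y$ consist of the tree and the hub. Then $|Y|\le4\ell\le\lambda/15$.

*The cycles.* Add three cycles $Z,P_1,P_2$ whose edges have weight $2\lambda/3$, with
$$|Z|=\lambda+B/2-|Y|,\qquad |P_1|=|P_2|=\lambda .$$
The graph now has $n$ vertices. Finally add the following edges, using each cycle vertex at most once.

- Each $v\in W$ is joined to a vertex $z_v\in Z$ with weight $B\sigma(v)$.
- The vertex $s_1$ is joined to $Z$ with weight $B\beta$.
- The vertices $s_2,s_3$ are joined to $P_1$, and $s_4,s_5$ to $P_2$, each with weight $\lambda/2$.
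- Each $P_i$ is joined to $Z$ by one edge of weight $1$.

The maximum degree is three, and $n=\Theta(\kappa\ell\log\ell)$.

### 3.3 Time Complexity

An algorithm has *$L$ bits per vertex* if it keeps at most $nL$ bits between operations, and otherwise learns the current graph only by probing entries of its adjacency matrix. Preprocessing, computation and temporary space are free. The algorithm of [14] has $O(\log n)$ bits per vertex. So does any algorithm that stores a cut tree and a constant number of counters per vertex.

**Theorem 1.** *Fix $\delta>0$, and let $n$ be large. Let $k\ge600$ and $L\ge\log n$ be integers with $kL^2\le n^{1-\delta}$. Every algorithm with $L$ bits per vertex for strongly $k$-small instances makes $\Omega(nk/L)$ expected probes per operation, amortized, on some arbitrarily long sequences of updates and REPORT queries.*

The next theorem is in the cell-probe model, where memory and preprocessing are unrestricted and only memory accesses are charged.

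**Theorem 2.** *For infinitely many $n$, every cell-probe algorithm has*
$$t_u+k\,t_q=\Omega\!\left(\frac{\log^2n}{(\log\log n)^3}\right)$$
*on each of the following classes:*

*(a) strongly $k$-small instances with $k=3$ and $O(n)$ edges;*

*(b) $k$-small instances of maximum degree three, for some $k=\Theta(\log n)$.*

In case (b), explicitly stored clusters therefore cost $\Omega(k^2/\log^3k)$ per update.

For larger bounds we use two conjectures about randomized word-RAM algorithms. To our knowledge both remain open, unlike the hypotheses refuted in 2026 (see the discussion in [12]).

- **Online Matrix-Vector (OMv)** [10]. For no $\varepsilon>0$ can an $N\times N$ Boolean matrix, after polynomial preprocessing, be multiplied online by $N$ vectors in total time $O(N^{3-\varepsilon})$.
- **Orthogonal Vectors (OV)**, in moderate dimension [7]. For no $\varepsilon>0$ can one decide in time $N^{2-\varepsilon}d^{O(1)}$ whether two sets of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each.

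**Theorem 3.** *Let $\varepsilon>0$. Consider algorithms with polynomial preprocessing for $k$-small instances of maximum degree three.*

*(a) Under OMv, none has $t_u+t_q\le2^{o(k)}n^{1/2-\varepsilon}$. The hard instances have $k=O(\log n)$.*

*(b) Under OV, none has $t_u+t_q\le k^{O(1)}n^{1-\varepsilon}$.*

*Both statements also hold for strongly $k$-small instances with $O(n)$ edges and unbounded degree, with $k=3$ in (a).*

The exponent of $n$ in (b) is tight, since a minimum-cut tree of a sparse graph can be computed in $n^{1+o(1)}$ time [1]. For degree three, the dependence on $k$ in (a) is tight by the following simple bound.

**Theorem 4.** *On $k$-small instances of maximum degree three, a valid clustering can be maintained explicitly and deterministically with $t_u=2^{O(k)}$.*

### 3.4 Proof of Cluster Structure

**1. The Star Construction.**

**Lemma 1.** *Suppose a feasible set exists. Then the valid clusterings are exactly those consisting of one cluster $\{s\}\cup T$, with $T$ feasible, and singletons.*

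*Proof.* Let $s\in S$ and $T=S\cap W$. If $z\in S$, every vertex outside $S$ has weight more than $\alpha$ into $\{s,z\}$. So $\operatorname{ex}(S)>0$ unless $S=V$.

Now let $z\notin S$, and subtract $\alpha$ from the edge joining $s$ to each vertex outside $S$. The edges meeting $W$ contribute to $\operatorname{ex}(S)$ the amount
$$\sum_{v\in W-T}(d(v)+1)+\Big(\sum_{v\in T}d(v)-2e(T)\Big)+\sigma(T)+|T|=\lambda-p(T).$$
The edge $sz$ contributes $-\lambda+\beta-1/2$. The edges meeting $P$ contribute $\theta=2\eta|P\cap S|-\eta|P-S|$, which lies in $[-1/8,1/4]$. Hence
$$\operatorname{ex}(S)=\beta-p(T)-\tfrac12+\theta .$$
This is negative if $T$ is feasible and positive otherwise.

Taking $S=\{s\}\cup T\cup P$ with $T$ feasible shows that $V$ violates (Q1). So in a valid clustering the cluster of $s$ avoids $z$ and meets $W$ in a feasible set. It contains no vertex of $P$, since such a vertex would have weight only $\alpha-\eta$ inside it. The edges not incident to $s$ have total weight below $\alpha$, so all other clusters are singletons by (Q1).

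Conversely, let $T$ be feasible. Then $\{s\}\cup T$ satisfies (Q2) by the formula above. It satisfies (Q1) because each vertex of $T$ is joined to $s$ with weight at least $\alpha$. Every vertex other than $s$ has weighted degree below $3\alpha\le\alpha(n-1)$, so the singletons satisfy (Q2). □

**2. The Degree-Three Construction.** For $X\subseteq Y$, let $b(X)$ be the weight of the tree edges and links with exactly one end in $X$. For $T\subseteq W$, let $X_T$ consist of the hub, the root paths of the vertices of $T$, and the root paths of both halves of every edge inside $T$.

**Lemma 2.** *Let $X\subseteq Y$ and $T=X\cap W$.*

*(i) If $s\in X$, then $b(X)+B\sigma(T)\ge\lambda-Bp(T)$, with equality for $X=X_T$.*

*(ii) If $s\notin X$, then $b(X)\ge2B\ell_x=b(\{x\})$ for every tree node $x\in X$.*

*Proof.* Call a non-root tree node of $X$ a *top* if its parent is outside $X$. Let $a$ be the sum of $\ell_x$ over all tops $x$, and let $i$ be the number of links inside $X$.

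Send $B$ units of flow from $s$ to every leaf. This saturates all tree edges. The flow that enters $X$ or starts in it is $Ba+\lambda[s\in X]$. It leaves by downward edges or ends at leaves of $X$. Adding the edges above the tops and accounting for the links gives
$$b(X)=\lambda[s\in X]+2B(a-i).$$

For (i), consider a link inside $X$ that does not come from an edge inside $T$. One of its ends is a half-edge at a vertex outside $X$, so that end lies in the subtree of a top. The links form a matching, hence $i\le e(T)+a$. For $X_T$ we have $a=0$ and $i=e(T)$.

For (ii), every leaf of $X$ and every leaf under $x$ lies in the subtree of a top. The leaves under $x$ all belong to one side of $M$, so each link inside $X$ has an end that is not under $x$. Hence $a\ge\ell_x+i$. □

**Lemma 3.** *Suppose that $\beta\in\{0,1\}$, that every set has profit at most $1$, and that some feasible set $T_0$ has $|T_0|+e(T_0)\le\kappa$. Put $k=3B/2=\Theta(\kappa\log\ell)$.*

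*(i) In every valid clustering, the cluster of $s$ meets $W$ in a feasible set, which can be found with $O(k)$ LABEL queries.*

*(ii) The instance is $k$-small.*

*Proof.* A set that contains $s$ but not the whole hub has boundary at least $n$ and violates (Q2). So let $S$ contain the hub, and put $X=S\cap Y$ and $T=S\cap W$.

Write $\operatorname{ex}(S)=E_0+E_1+E_2$. For $i=1,2$, the term $E_i$ is the weight of the cut edges meeting $P_i$, minus $|P_i-S|$. The term $E_0$ is the weight of the cut edges inside $Y\cup Z$, minus $|(Y\cup Z)-S|$.

If $S$ splits $P_i$, then $E_i\ge4\lambda/3-\lambda=\lambda/3$. Otherwise $E_i$ is $1$ or $0$, according as the unit edge at $P_i$ is cut or not. For $E_0$ there are three cases. Recall that $|Y\cup Z|=\lambda+B/2$ and $\lambda\ge10B$.

CASE 1: $S$ splits $Z$. Then $E_0\ge4\lambda/3-\lambda-B/2>0$, so $S$ violates (Q2).

CASE 2: $Z\subseteq S$. Each top $x$ of $Y-S$ has a cut edge of weight $B\ell_x$ and at most $3\ell_x$ nodes in its subtree. So $E_0\ge0$, with equality only if $Y\subseteq S$. Now (Q2) requires all three terms to vanish, which forces $S=V$.

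CASE 3: $S\cap Z=\emptyset$. By Lemma 2(i),
$$E_0\ \ge\ B\big(\beta-p(T)-\tfrac12\big)+|X|\ \ge\ -\tfrac32B,\tag{1}$$
and the first inequality is an equality for $X=X_T$. If (Q2) holds, then $E_0\le0$, so $T$ is feasible and $|X|\le k$. Moreover neither $P_i$ is split, since $\lambda/3>3B/2$.

The set $S_0=X_{T_0}\cup P_1\cup P_2$ contains more than half of the vertices. Since $|X_{T_0}|\le2\kappa D+6$, it has $\operatorname{ex}(S_0)\le-B/2+2\kappa D+8<0$. Thus $V$ violates (Q1), and every valid cluster $S$ containing $s$ falls under Case 3.

By (Q1), $S$ is connected. The cycles $P_i$ are attached to $Y$ only at the hub, so $X$ is connected too. A graph search from $s$ inside $Y$ therefore finds $X$ with $O(k)$ LABEL queries. This proves (i).

For (ii), let $C$ be a cluster of Cut-Clustering, with center $v$. First let $s\in C$. Then $C$ consists of at most $k$ vertices of $Y$ and possibly some whole cycles $P_i$. Suppose that $P_i\subseteq C$. If $v\notin P_i$, removing $P_i$ lowers $g$ by $1$. If $v\in P_i$, then (1) gives
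$$g(C)\ge n-3B/2>11\lambda/6+1\ge g(\{v\}).$$
Both contradict the minimality of $g(C)$. So $|C|\le k$.

Now let $s\notin C$, so that $C$ avoids the hub. Let $U=\{u,z_u\}$ if $v$ belongs to such a pair with $u\in W$, and let $U=\{v\}$ otherwise. As $2Bd(u)\le\lambda/2$, in all cases
$$g(C)\le g(U)\le11\lambda/6+2 .$$
If $C$ contained $P_i$, we would have $g(C)\ge2\lambda$. If it contained $Z$, Lemma 2(i) applied to $Y-C$ would give
$$g(C)\ge\lambda-B+|Z|\ge113\lambda/60 .$$
Both are too large, since $\lambda\ge600$. So $C$ splits every cycle that it meets.

Compare $C$ with $C'=C\cap U$, which contains $v$. If $C'$ has a cycle vertex, then $C$ cuts at least two edges of that cycle and $C'$ cuts exactly two. If $C'$ has a tree node, then $b(C\cap Y)\ge b(C'\cap Y)$ by Lemma 2(ii). Every other edge leaving $C'$ also leaves $C$, except possibly one unit edge. Hence $c(C)\ge c(C')-1$. From $g(C)\le g(C')$ we get $|C|\le|C'|+1\le3$. □

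## 4 Proofs of the Time Bounds

### 4.1 Algorithms with Few Bits per Vertex

We prove Theorem 1. Three updates will select a block of rows of a random matrix and force the algorithm to find many columns having two ones in that block.

**Parameters.** Put $h=\lfloor k/300\rfloor\ge2$, $J=10L$ and $\gamma=\lceil6/\delta\rceil$. Let $N$ be the largest multiple of $h$ not exceeding $n/8$. Then $N\ge n/9$ for large $n$.

Fix $J$ partitions of $[N]$ into *blocks* of size $h$, such that any two elements share at most $\gamma$ blocks. Random partitions have this property with positive probability, since a given pair violates it with probability at most $(Jh/N)^\gamma\le n^{-6}$. There are $JN/h$ blocks in all.

Let $A$ be an $N\times N$ matrix of independent bits, each equal to $1$ with probability $q$, where
$$q^2=\frac{32}{N(h-1)} .$$
A *twin* is a pair of ones in the same column whose rows share a block. A row shares a block with at most $\Delta=J(h-1)$ other rows.

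**Lemma 4.** *A decision tree that reads at most $\tau$ entries of $A$ reads $y$ pairwise disjoint twins with probability at most $(\mathrm e\tau\Delta q^2/y)^y$.*

*Proof.* Assume that no entry is read twice. Describe each twin by the time at which its first entry is read, and by an index in $[\Delta]$ naming its second entry. There are at most $\binom\tau y\Delta^y$ descriptions of $y$ disjoint twins.

Fix one description and run the tree. At each listed time, expose the named second entry along with the entry being read. If either was exposed earlier, the description is wrong. Otherwise both are ones with conditional probability $q^2$. So the description is right with probability at most $q^{2y}$. The union bound finishes the proof. □

For a block $Q$, let $F_Q$ be the number of twins with both rows in $Q$. Call $Q$ *good* if $F_Q\le128h$ and at least $h$ columns have two or more ones in the rows of $Q$. Call $A$ *typical* if at least half of the blocks are good and no entry belongs to more than $\gamma$ twins.

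**Lemma 5.** *The matrix $A$ is typical with probability at least $1/3$.*

*Proof.* We have $\mathbb E F_Q=N\binom h2q^2=16h$, so $F_Q>128h$ with probability at most $1/8$. The number of columns with two or more ones in $Q$ is binomial. Its mean is at least $16h(1-hq)\ge8h$, as $hq=o(1)$. By the Chernoff bound it is below $h$ with probability less than $1/8$.

Each block is thus good with probability at least $3/4$. By Markov's inequality, at least half of the blocks are good with probability at least $1/2$.

Next, $\Delta q=O(L\sqrt{k/n})=O(n^{-\delta/2})$. So the probability that some entry belongs to more than $\gamma$ twins is at most $N^2(\Delta q)^\gamma=o(1)$. □

**The instance.** The priced graph has a vertex for each row and each column, with an edge wherever $A$ has a one.

In each partition, name the blocks by distinct pairs in $[\lceil\sqrt N\rceil]^2$. For each partition, each of the two coordinates, and each value, add a *selector* vertex. Join it by $K=2N^2$ parallel edges to every row whose block in that partition has that value in that coordinate. Each block is then the common neighborhood of two selectors. There are $2J\lceil\sqrt N\rceil\le N$ selectors.

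Columns have price $3$ and rows have price $4K$. A selector has price $0$ when it is *chosen*, and price $2K(N+1)$ otherwise. Initially no selector is chosen and $\beta=0$. Apply the star construction with $\alpha=n^4$ and $|P|=n-2-|W|$.

A *visit* to a block chooses its two selectors, sets $\beta=h$, calls REPORT$(s)$, and reverses the three updates in the opposite order. A *round* visits every good block once, in a fixed order.

**Lemma 6.** *During a visit to a good block $Q$, the instance is strongly $k$-small. The rows and columns of a correctly reported cluster contain at least $h/2$ twins, each with both rows in $Q$.*

*Proof.* A feasible set always exists. For $\beta=0$ take the empty set. For $\beta=h$ take the two selectors, the rows of $Q$, and the columns with at least two ones in $Q$.

Let $T$ be any set with $p(T)\ge0$. The edges of $A$ contribute at most $2N^2<2K$ to any profit. Removing an unchosen selector raises the profit by at least $2K$. Once these are removed, a row together with its selector edges contributes $0$ if it is adjacent to two selectors of the set, and at most $-2K$ otherwise. Hence $T$ contains only chosen selectors, rows of $Q$, and columns.

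Let $i_x$ be the number of ones of column $x$ in the rows of $T$. Summing over the columns $x$ of $T$,
$$p(T)=\sum_x(2i_x-3)\le\sum_x\Big(2\binom{i_x}2-1\Big).$$
Since $p(T)\ge0$, the set $T$ has at most $2F_Q\le256h$ columns. By Lemma 1, all valid clusters have size at most $257h+3\le k$. If $p(T)\ge h$, the same inequality gives $\sum_x\binom{i_x}2\ge h/2$. □

*Proof of Theorem 1.* Let $A$ be typical. The clusters reported in a correct round contain at least $JN/4$ twins, counted with repetition. Each twin is counted at most $\gamma$ times and meets fewer than $2\gamma$ others. So these twins include $y=\lceil JN/(8\gamma^2)\rceil$ pairwise disjoint ones.

Choose a constant $\varepsilon>0$ with $512\,\mathrm e\,\varepsilon\gamma^2\le2^{-24\gamma^2}$. Fix a round and all the coins of the algorithm. Define the *advice* to be the memory at the start of the round, the list of good blocks, and the row and column sums of $A$. The number of possible advice strings is at most
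$$2^{nL}\cdot2^{JN/h}\cdot(N+1)^{2N}\le2^{2JN}.$$

The advice determines all operations of the round, and all edge weights other than the entries of $A$. Each advice string therefore defines a decision tree on $A$. The tree simulates the round, stopping if the algorithm exceeds $\varepsilon N^2$ probes or reports more than $k$ vertices at once. It then reads all entries of $A$ inside each reported cluster. This takes at most $k^2JN/h=o(N^2)$ further reads.

Apply Lemma 4 with $\tau=2\varepsilon N^2$ and $\Delta q^2=32J/N$. Each tree reads $y$ disjoint twins with probability at most
$$(512\,\mathrm e\,\varepsilon\gamma^2)^y\le2^{-3JN}.$$
By the union bound over the advice, the probability that $A$ is typical and the round is answered correctly within $\varepsilon N^2$ probes is at most $2^{-JN}$.

Now average over the coins and condition on $A$ being typical. Each round is correct with probability at least $2/3$. So it costs more than $\varepsilon N^2$ probes with probability at least $2/3-3\cdot2^{-JN}\ge1/2$.

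Hence for every $R$ there is a typical $A$ on which $R$ rounds cost at least $R\varepsilon N^2/2$ expected probes. These rounds contain at most $7RJN/h$ operations. The cost per operation is at least $\varepsilon Nh/(14J)=\Omega(nk/L)$. □

### 4.2 Algorithms with Unrestricted Memory

Theorems 2 and 3 use one intermediate problem. In the *selection problem* we are given an integer $j\ge1$ and a bipartite graph between *selectors* and *items*, with at most $\mu$ vertices and edges in total. An update *enables* an item. A query names $j$ selectors and asks whether there is a *witness*, that is, an enabled item adjacent to all of them. Let $r\ge2$ bound the number of witnesses of any query.

**Lemma 7.** *Suppose a clustering algorithm handles one of the following classes:*

- *strongly $k$-small instances with $k=j+2$, $n=\Theta(\mu)$ and $O(n)$ edges;*
- *$k$-small instances of maximum degree three, with suitable $k=\Theta(j\log\mu)$ and $n=\Theta(k\mu)$.*

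*Then $H=O(\log r\cdot\log(1/\rho))$ copies of it solve the selection problem with error at most $\rho\le1/2$ per query. An update takes time $O(Ht_u)$, and a query takes time $O(Hj(t_u+kt_q))$.*

*Proof.* Double every edge. Give each vertex a new dummy neighbor, and then add disjoint dummy edges until $\ell=\Theta(\mu)$, $\ell\ge10$ and every degree is at most $\ell/4$.

An enabled item has price $4j-1$, and a selector named by the current query has price $0$. Every other vertex $v$ is *blocked* and has price $2d(v)+2$. Between queries $\beta=0$. A query lowers its $j$ selector prices and then sets $\beta=1$.

Removing a blocked vertex from a set raises its profit by at least $2$. In a set without blocked vertices, an item contributes $1$ if it is adjacent to $j$ selectors of the set, and at most $-3$ otherwise. Between queries, therefore, only the empty set has nonnegative profit.

Suppose a query has exactly one witness. Throughout the query all profits are at most $1$, and every set of nonnegative profit consists of named selectors and possibly the witness. When $\beta=1$, the only feasible set $T$ consists of all $j$ selectors and the witness. It has $|T|+e(T)=3j+1$.

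So Lemma 1 applies with $|P|=\Theta(\mu)$, and Lemma 3 applies with $\kappa=3j+1$. In either construction the promise is kept, and the cluster of $s$ reveals the witness in time $O(kt_q)$.

For general queries we use isolation. For each $i=1,\dots,\lceil\log r\rceil+1$, keep $O(\log(1/\rho))$ independent copies. In each of them, every item is admitted independently with probability $2^{-i}$, and only admitted items are ever enabled.

Run a query in all copies, stopping any copy that exceeds the time it would need under the promise. Check each of the at most $k$ returned vertices directly, in time $O(j)$ each. Answer yes only if a witness is confirmed. Then undo all memory writes made by the query.

A yes answer is always right. If there are $w\ge1$ witnesses, some $i$ has $1/4<w2^{-i}\le1/2$. A copy with this $i$ admits exactly one witness with probability at least $w2^{-i}(1-w2^{-i})\ge3/16$. It then finds that witness with probability at least $2/3$. The repetitions reduce the error to $\rho$. □

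We use the following result, stated in the form that we need.

**Lemma 8** (Ko [12, Theorem 1.3]). *Suppose that $N$ subsets of $[N]$, each of size $O(\log^2N)$, are preprocessed. Elements are then inserted into a set $X$, and a final query asks whether a specified subset meets $X$. Every cell-probe data structure for this problem, with $\Theta(\log N)$-bit words and sufficiently small constant error, has insertion time or query time $\Omega((\log N/\log\log N)^2)$.*

*Proof of Theorem 2.* This is the selection problem with the subsets as selectors, $j=1$, $\mu=\Theta(N\log^2N)$ and $r=O(\log^2N)$. In Lemma 7 we have $H=O(\log\log N)$ and $\log n=\Theta(\log N)$. The two classes have $k=3$ and $k=\Theta(\log n)$ respectively. Lemma 8 gives
$$H(t_u+kt_q)=\Omega\big((\log N/\log\log N)^2\big),$$
which is the claim. □

*Proof of Theorem 3.* We use Lemma 7 with $\rho=N^{-3}$, so that $H=O(\log^2N)$. The argument is the same for both of its classes. We may assume that $\varepsilon<1/2$.

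(a) Let the rows of the OMv matrix be the selectors and its columns the items, with $j=1$ and $\mu=\Theta(N^2)$. Then $n=O(N^2\log N)$ and $k=O(\log n)$, so $2^{o(k)}=N^{o(1)}$.

To multiply by a vector, enable its nonzero coordinates, query every row, and undo the writes. All $N$ products together take time
$$N^{2+o(1)}\,n^{1/2-\varepsilon}=N^{3-2\varepsilon+o(1)}.$$
This contradicts OMv.

(b) Let the preprocessing time be $O(n^a)$, with $a\ge1$. Split the first set of vectors into groups of $N_0=\lceil N^{1/a}\rceil$. For each group build a selection instance whose items are its vectors, all enabled.

For each coordinate $i$ there are two selectors. Selector $(i,0)$ is adjacent to all items, and selector $(i,1)$ to the items whose $i$-th coordinate is $0$. For a vector $x$ of the second set, query the $j=d$ selectors $(i,x_i)$. The witnesses are exactly the items orthogonal to $x$.

Here $k$ and $n/N_0$ are at most $(d\log N)^{O(1)}$. The total time is
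$$\frac N{N_0}\big(N_0^{\,a}+N\cdot N_0^{1-\varepsilon}\big)(d\log N)^{O(1)}\le N^{2-\varepsilon/a}(d\log N)^{O(1)} .$$
This contradicts OV. □

### 4.3 A Matching Algorithm for Degree Three

*Proof of Theorem 4.* We use standard facts about minimum cuts (compare [6, 9]). The function $g$ is the cut function of the graph with the added sink, so it is submodular and posimodular.

Let $C(v)$ be the unique inclusion-minimal minimizer of $g$ among the sets containing $v$. It is connected. A minimum-cut tree displays a minimizer for $v$ inside the cluster of $v$, so $|C(v)|\le k$.

If $u\in C(v)$, submodularity gives $C(u)\subseteq C(v)$. If $u\notin C(v)$ and $v\notin C(u)$, posimodularity shows that the two sets are disjoint. So the maximal sets $C(v)$ partition $V$.

This partition is valid. The inequality $g(C(v))\le g(V)$ is (Q2). For a partition $S_1,S_2$ of $C(v)$ with $v\in S_1$, the inequality $g(C(v))\le g(S_1)$ gives $c(S_1,S_2)\ge\alpha|S_2|$, and hence (Q1).

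Only $2^{O(k)}$ connected sets of size at most $k$ contain a given vertex. So the cluster of a vertex can be computed in time $2^{O(k)}$, and it depends only on the edges at vertices within distance $2k$. Label each cluster by its least vertex. After an update, recompute the clusters of the $2^{O(k)}$ vertices within distance $2k$ of the two endpoints. □

## 5 Conclusion

In weighted graphs, small clusters do not make the exact bi-criteria cheap to maintain. No worst-case bound in terms of $k$ alone exists, and with the storage used in [14] the cost is nearly $nk$ or more over the range of Theorem 1. Bounding the degree restores a bound in terms of $k$, but under OMv that bound must be exponential. In particular, under OMv, sparse graphs with clusters of logarithmic size do not admit polylogarithmic worst-case operations.

The constructions use finely tuned weights and both increases and decreases. They give no bounds for unweighted graphs, for insert-only streams, or for relaxed versions of the bi-criteria. Theorems 2 and 3 concern worst-case time only. We do not know whether the bound of Theorem 1 is tight.
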